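\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{An elementary proof of uniform-in-bandwidth consistency for the
kernel plug-in estimator of Shannon's entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the almost sure uniform-in-bandwidth rate of
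Bouzebda and Elhattab for the kernel plug-in estimator of differential
entropy. The proof uses the $L^2$ deviation of the density estimator in
place of its supremum, and needs no concentration inequality, covering
number or partition of the bandwidth range. It also gives a better rate
under fewer assumptions.
\\
\noindent\textit{AMS Subject Classification:} 62G05; 62G07; 62G20; 60F15.
\\
\noindent{\small\textit{Keywords:} Entropy; Kernel density estimator;
Uniform in bandwidth; Rademacher chaos.}
\end{abstract}

\section{Introduction and the estimator}

Consider independent copies $\bX_1,\bX_2,\dots$ of a random vector $\bX$
with Lebesgue density $f$ on $\R^d$, $d\ge1$. Inequalities between vectors
are read coordinate by coordinate, and $\|\cdot\|_q$ is the norm of
$L^q(\R^d)$. Put $\phi(t):=t\log t$ for $t>0$ and $\phi(t):=0$ for $t\le0$.
The quantity to be estimated is Shannon's entropy \cite{Shannon},
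\[
H(f):=-\int_{\R^d}\phi(f(\bx))\,d\bx .
\]
A natural method, which goes back to \cite{DT}, is to insert a kernel
estimator of $f$ in this integral. Other methods are surveyed in \cite{BDGM}.

Our conditions on the kernel $K$ are those of Bouzebda and Elhattab
\cite{BE}. They allow jumps, negative values and unbounded support.
\begin{description}
\item[(K.1)] $K$ has bounded Hardy--Krause variation on $\R^d$;
\item[(K.2)] $K$ is continuous from the right;
\item[(K.3)] $K$ is bounded;
\item[(K.4)] $K$ is Lebesgue integrable, with integral $1$.
\end{description}
As in \cite{EM}, the bandwidth $h>0$ is the volume of the window (see
Remark~\ref{rem:conv}), so that the density estimator is
\begin{equation}\label{eq:kde}
f_{n,h}(\bx):=\frac1{nh}\sum_{i=1}^nK\big((\bx-\bX_i)/h^{1/d}\big).
\end{equation}
Fix positive thresholds $\gamma_n\downarrow0$ and let
$A_{n,h}:=\{\bx:f_{n,h}(\bx)\ge\gamma_n\}$. The plug-in estimator, denoted by
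$H^{(1)}_{n,h}(f)$ in \cite{BE}, and its centering are
\[
H_{n,h}:=-\int_{A_{n,h}}\phi(f_{n,h}(\bx))\,d\bx,\qquad
\widehat\E H_{n,h}:=-\int_{A_{n,h}}\phi(\E f_{n,h}(\bx))\,d\bx .
\]

The main theorem of \cite{BE} bounds $H_{n,h}-\widehat\E H_{n,h}$ uniformly
in $h$. It is deduced there from the theorem of Einmahl and Mason \cite{EM}
on $\|f_{n,h}-\E f_{n,h}\|_\infty$. That theorem requires polynomial covering
numbers for the translates and dilates of $K$. Its proof applies a moment
bound for empirical processes and Talagrand's inequality on each dyadic range
of bandwidths. Portier \cite{Portier} has recently found an elementary
supremum-norm bound for piecewise monotone kernels on the line, but it has
the factor $\log n$ where $\log(1/h)\vee\log\log n$ is needed. Gin\'e and
Mason \cite{GM} treat a different estimator by local $U$-statistics.

We prove the theorem without any supremum-norm estimate. The set $A_{n,h}$
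has measure at most $\|K\|_1/\gamma_n$, so it suffices to control
$\|f_{n,h}-\E f_{n,h}\|_2^2$. After symmetrization, this is a quadratic form
in random signs. Bounded variation makes it a mixture of forms in which each
pair of signs is present exactly on an \emph{interval} of bandwidths. The
supremum over all bandwidths then reduces to a maximum of partial sums.

The ingredients have precedents. Uniformity in the bandwidth was studied
through $U$-processes by Nolan and Pollard \cite{NP}. The passage from a
family of Hilbert norms to a Rademacher chaos is used by Ying and Campbell
\cite{YC} and by Sriperumbudur \cite{Sri}, whose work is the closest to our
probabilistic step; these papers rely on covering numbers. Goldenshluger and
Lepski \cite{GL} obtain uniform $L^q$ bounds for kernel estimators from
Talagrand's inequality. Integration against the measure generated by $K$ is
a device of Nadaraya \cite{Nad}. The binary splitting of partial sums is
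that of Rademacher and Menshov; for its use with higher moments see
\cite{Serfling,Moricz}.

Section~\ref{sec:results} contains the statements and
Section~\ref{sec:remarks} some comments on their scope. The complete argument
is in Section~\ref{sec:proofs}.

\section{Main results}\label{sec:results}

Theorem 2.1 of \cite{BE} asserts that the upper limit below is at most some
constant $\Upsilon$, under the additional hypothesis $|H(f)|<\infty$. We
obtain it in the following stronger form.

\begin{theorem}\label{thm:main}
Assume {\rm(K.1)--(K.4)} and that $f$ is bounded. If $c>0$ and
$cn^{-1}\gamma_n^{-4}\log n\le h_n<1$, then
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\ \sup_{h_n\le h\le1}
\frac{\sqrt{nh\gamma_n^4}\,\big|H_{n,h}-\widehat\E H_{n,h}\big|}
{\sqrt{\log(1/h)\vee\log\log n}}=0\qquad a.s.
\end{equation}
\end{theorem}

The probabilistic part of the proof is the next statement, which restricts
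neither the bandwidth nor the law of $\bX$.

\begin{theorem}\label{thm:L2}
Assume {\rm(K.1)--(K.4)}. There is a constant $C$, depending only on $K$,
such that almost surely, for all sufficiently large $n$,
\begin{equation}\label{eq:L2}
\sup_{h>0}\ nh\,\|f_{n,h}-\E f_{n,h}\|_2^2\le C\log\log n .
\end{equation}
\end{theorem}

It also yields a sharper rate for the entropy on a wider range of bandwidths.

\begin{corollary}\label{cor:rate}
Assume {\rm(K.1)--(K.4)} and that $f$ is bounded. Then
\[
\limsup_{n\to\infty}\ \sup_{h\ge(\log\log n)/n}
\frac{\sqrt{nh\gamma_n}\,\big|H_{n,h}-\widehat\E H_{n,h}\big|}
{|\log\gamma_n|\sqrt{\log\log n}}\le\sqrt{C\|K\|_1}\qquad a.s.
\]
\end{corollary}
All three statements are proved in \S\ref{sec:proofs}.

\begin{remark}\label{rem:conv}\rm
Two conventions need comment. First, $\E f_{n,h}$ may be negative for a
signed kernel. Our definition of $\phi$ covers this case, and
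$\widehat\E H_{n,h}$ equals the centering of \cite{BE} whenever the latter is
defined.

Second, \cite{BE} displays the estimator as
$(nh^d)^{-1}\sum_iK((\bx-\bX_i)/h)$, whereas its rate and its proof use the
parametrization \eqref{eq:kde}. The two agree for $d=1$. For $d\ge2$ the
theorem must be read with \eqref{eq:kde}. Indeed, take the other
parametrization with $K=f=\ind_{[0,1)^d}$, $h=n^{-3/4}$ and
$\gamma_n=1/\log n$. Every nonzero value of the density estimator is then at
least $\sqrt n$, while its mean lies in $[0,1]$. Hence
$H_{n,h}\le-\frac12\log n$ and $\widehat\E H_{n,h}\ge0$, and the ratio in
\eqref{eq:main} would tend to infinity.
\end{remark}

\section{Concluding remarks and further questions}\label{sec:remarks}

The term $\log(1/h)$ in \eqref{eq:main} comes from maximizing the error of
$f_{n,h}$ over locations. Corollary~\ref{cor:rate} shows that the plug-in
entropy does not incur this cost, and that the factor $\gamma_n^{-2}$ can be
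lowered to $\gamma_n^{-1/2}|\log\gamma_n|$. We do not claim that the
resulting rate is optimal.

We have not considered the bias $\widehat\E H_{n,h}-H(f)$, nor the
resubstitution estimator, which are the subject of the other results of
\cite{BE}. That estimator evaluates $f_{n,h}$ at the sample points, where
\eqref{eq:L2} gives no information. It would be of interest to find an
equally short argument for it.

\section{Proofs}\label{sec:proofs}

Throughout, $D_{n,h}:=f_{n,h}-\E f_{n,h}$.

\subsection*{Proof of Theorem \ref{thm:main}.}

We deduce it from Theorem~\ref{thm:L2}, which is proved independently below.
For $0<a\le b$ we have $\phi(b)-\phi(a)=(b-a)\log b+a\log(b/a)$ and
$0\le a\log(b/a)\le b-a$. Therefore
\[
|\phi(b)-\phi(a)|\le(b-a)(1+|\log b|),
\]
and this also holds for $a=0$. Given $\bx\in A_{n,h}$, let $a$ and $b$ be the
smaller and the larger of $f_{n,h}(\bx)$ and $\E f_{n,h}(\bx)\vee0$. Since
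$|\E f_{n,h}|\le M:=\|f\|_\infty\|K\|_1$, we have
\[
b-a\le|D_{n,h}(\bx)|,\qquad\gamma_n\le b\le M+|D_{n,h}(\bx)|,
\]
and so $|\log b|\le|\log\gamma_n|+M+|D_{n,h}(\bx)|$. The measure of $A_{n,h}$
is at most $\|f_{n,h}\|_1/\gamma_n\le\|K\|_1/\gamma_n$. Integrating over this
set and using the Cauchy--Schwarz inequality, we get
\[
\big|H_{n,h}-\widehat\E H_{n,h}\big|\le
(1+M+|\log\gamma_n|)\sqrt{\|K\|_1/\gamma_n}\;\|D_{n,h}\|_2+\|D_{n,h}\|_2^2 .
\]
By \eqref{eq:L2}, almost surely, for all large $n$ and all $h>0$,
\begin{equation}\label{eq:final}
\frac{\sqrt{nh}\,\big|H_{n,h}-\widehat\E H_{n,h}\big|}{\sqrt{\log\log n}}
\le(1+M+|\log\gamma_n|)\sqrt{\frac{C\|K\|_1}{\gamma_n}}
+C\sqrt{\frac{\log\log n}{nh}} .
\end{equation}
For $h\ge h_n$ and large $n$, the last term is at most $C$. After
multiplication by $\gamma_n^2$, the right side therefore tends to $0$
uniformly in $h\ge h_n$, which gives \eqref{eq:main}.\qed

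\subsection*{Proof of Theorem \ref{thm:L2}.}

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs,
independent of the sample. For a random variable $Z$, write
$\|Z\|_{(p)}:=(\E|Z|^p)^{1/p}$. Besides Doob's maximal inequality, we use
three textbook facts.

\medskip\noindent\textbf{Fact 1} (Lebesgue--Stieltjes measure; see
\cite[Theorem 3]{AD}, applied on increasing cubes). Under (K.1) and (K.2)
there is a finite signed Borel measure $\mu$ on $\R^d$ whose value on each
box $(\mathbf a,\mathbf b]$ is the alternating sum of the values of $K$ at
the corners of that box.

\medskip\noindent\textbf{Fact 2} (symmetrization; see
\cite[Lemma 2.3.1]{VW}). Let $Y_1,\dots,Y_n$ be i.i.d.\ bounded processes,
indexed by a countable set, with values in a separable Hilbert space. For
$q\ge1$,
\[
\E\sup_s\Big\|\sum_i\big(Y_i(s)-\E Y_i(s)\big)\Big\|^q
\le2^q\,\E\sup_s\Big\|\sum_i\varepsilon_iY_i(s)\Big\|^q .
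\]

\noindent\textbf{Fact 3} (Khintchine's inequality in degree two; see
\cite{Bonami}, \cite[Theorem 9.21]{OD} and Remark~\ref{rem:kh}). If $Z$ is a
sum of $m$ distinct products $\varepsilon_i\varepsilon_j$ with $i<j$, then
$\|Z\|_{(p)}\le p\sqrt m$ for all $p\ge2$.

\begin{lemma}\label{lem}
Let $I_{ij}\subset\R$, $1\le i,j\le n$, be nonrandom intervals, possibly empty
or unbounded. For $p\ge4$,
\[
\bigg\|\sup_{s\in\R}\Big|\sum_{i,j=1}^n\varepsilon_i\varepsilon_j
\ind_{I_{ij}}(s)\Big|\bigg\|_{(p)}\le21\,pn .
\]
\end{lemma}

\noindent\textit{Proof.} We may assume $n\ge2$. List the $N=\binom n2$
products $\varepsilon_i\varepsilon_j$, $i<j$, in any fixed order as
$\xi_1,\dots,\xi_N$. For each integer $r\ge0$ with $2^r\le N$, let $B_r$ be
the largest absolute value of the sum of the $\xi$'s over a block of indices
$((l-1)2^r,l2^r]$, $1\le l\le N2^{-r}$. Bounding the maximum of the $p$th
powers by their sum, we obtain from Fact~3 and $p\ge4$ that
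\[
\|B_r\|_{(p)}\le(N2^{-r})^{1/p}\,p\,2^{r/2}\le p\,N^{1/4}2^{r/4}.
\]
The binary expansion of $k$ splits $\{1,\dots,k\}$ into such blocks, at most
one of each length. Hence
\begin{equation}\label{eq:max}
\Big\|\max_{k\le N}|\xi_1+\dots+\xi_k|\Big\|_{(p)}\le\sum_r\|B_r\|_{(p)}
\le\frac{p\sqrt N}{1-2^{-1/4}}\le5pn .
\end{equation}
Now write $\ind_{I_{ij}}=\ind_{U_{ij}}-\ind_{U'_{ij}}$, where each of
$U_{ij},U'_{ij}$ is a right half-line, $\emptyset$ or $\R$. Such sets are
totally ordered by inclusion. If the pairs $i<j$ are listed by decreasing
$U_{ij}$, then for every $s$ those with $s\in U_{ij}$ form an initial segment
of the list. So \eqref{eq:max} applies to
$\sup_s|\sum_{i<j}\varepsilon_i\varepsilon_j\ind_{U_{ij}}(s)|$. The same holds
with $U'$ in place of $U$, and with $i>j$ in place of $i<j$. These four sums
contribute at most $20pn$, and the diagonal at most $n$.\qed

\medskip\noindent\textit{Step 1: scaling.} By (K.3) and (K.4),
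$K\in L^2(\R^d)$. Set
\[
Y_i(s):=K(\cdot-s\bX_i),\qquad
W_n:=\sup_{s>0}\Big\|\sum_{i=1}^n\big(Y_i(s)-\E Y_i(s)\big)\Big\|_2^2 .
\]
Taking $s=h^{-1/d}$ and changing the variable $\bx$ to $s\bx$ shows that
$W_n=n\sup_{h>0}nh\|D_{n,h}\|_2^2$. Translation is continuous and isometric
in $L^2$, so $Y_i(s)$ and $\E Y_i(s)$ are bounded and continuous in $s$. From
now on we may therefore restrict $s$ to the positive rationals. For $p\ge1$,
the sequence $(W_n^p)_n$ is then a countable supremum of convex functions of
martingales, hence a submartingale.

\medskip\noindent\textit{Step 2: moments.} We first note that
\begin{equation}\label{eq:rep}
K(\bx)=\mu\{\bu:\bu\le\bx\}\qquad\text{for almost every }\bx .
\end{equation}
Indeed, by Fact~1, $\mu\big((\bx-(m,\dots,m),\bx]\big)-K(\bx)$ is a signed sum
of the translates $K(\bx-m\mathbf v)$,
$\mathbf v\in\{0,1\}^d\setminus\{\mathbf0\}$. Because $K$ is integrable, these
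tend to $0$ in $L^1$ on every bounded set as $m\to\infty$.

Expanding the square and inserting \eqref{eq:rep}, we find
\begin{align*}
\Big\|\sum_i\varepsilon_iY_i(s)\Big\|_2^2
&=\sum_{i,j}\varepsilon_i\varepsilon_j
\int K\big(\by+s(\bX_i-\bX_j)\big)K(\by)\,d\by\\
&=\iint\sum_{i,j}\varepsilon_i\varepsilon_j
\ind\{\bu\le\by+s(\bX_i-\bX_j)\}\,\mu(d\bu)\,K(\by)\,d\by .
\end{align*}
Once $\bu$, $\by$ and the sample are fixed, the condition
$\bu\le\by+s(\bX_i-\bX_j)$ consists of $d$ linear inequalities in $s$, so it
defines an interval. Move the absolute value and the supremum over $s$ inside
the integral. Conditionally on the sample, Minkowski's integral inequality and
Lemma~\ref{lem} give
\[
\bigg\|\sup_s\Big\|\sum_i\varepsilon_iY_i(s)\Big\|_2^2\bigg\|_{(p)}
\le21\,pn\,|\mu|(\R^d)\,\|K\|_1,\qquad p\ge4 .
\]
The bound does not depend on the sample, so it also holds unconditionally.
By Fact~2 with $q=2p$,
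\begin{equation}\label{eq:mom}
\|W_n\|_{(p)}\le C_0\,pn\quad\text{for }p\ge4,\qquad
C_0:=84\,|\mu|(\R^d)\,\|K\|_1 .
\end{equation}

\noindent\textit{Step 3: the almost sure bound.} For an integer $k\ge e^4$,
take $p=\log k$. Doob's inequality and \eqref{eq:mom} yield
\[
\mathbb P\Big(\max_{n\le2^k}W_n>e^2C_0\,p\,2^k\Big)\le e^{-2p}=k^{-2}.
\]
By the Borel--Cantelli lemma, almost surely $W_n\le2e^2C_0\,n\log k$ for all
large $k$ and all $2^{k-1}<n\le2^k$. In this range $\log k\sim\log\log n$.
Since $2e^2<15$, \eqref{eq:L2} holds with $C=15C_0$.\qed

\begin{remark}\label{rem:kh}\rm
Fact~3 with $2p$ in place of $p$, which would only double $C$, follows from
the ordinary Khintchine inequality
$\|\sum a_i\varepsilon_i\|_{(p)}^2\le p\sum a_i^2$. For
$J\subset\{1,\dots,n\}$ and $i\in J$, let $T_i$ be the sum of those
$\varepsilon_j$, $j\notin J$, for which $\varepsilon_i\varepsilon_j$ occurs in
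$Z$. Then $Z$ is twice the average of $\sum_{i\in J}\varepsilon_iT_i$ over all
$J$. Conditioning on the signs outside $J$ gives
\[
\Big\|\sum_{i\in J}\varepsilon_iT_i\Big\|_{(p)}^2
\le p\,\Big\|\sum_{i\in J}T_i^2\Big\|_{(p/2)}
\le p\sum_{i\in J}\|T_i\|_{(p)}^2\le p^2m .
\]
\end{remark}

\subsection*{Proof of Corollary \ref{cor:rate}.}

For $h\ge(\log\log n)/n$, the last term of \eqref{eq:final} is at most $C$.
Multiply \eqref{eq:final} by $\sqrt{\gamma_n}/|\log\gamma_n|$ and let
$n\to\infty$.\qed

\end{document}
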